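\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\def\bA{\bm{A}} \def\bB{\bm{B}} \def\bE{\bm{E}} \def\bG{\bm{G}}
\def\bI{\bm{I}} \def\bM{\bm{M}} \def\bP{\bm{P}} \def\bQ{\bm{Q}}
\def\bW{\bm{W}} \def\bX{\bm{X}} \def\bPi{\bm{\Pi}}
\def\be{\bm{e}} \def\bu{\bm{u}} \def\bv{\bm{v}} \def\bz{\bm{z}}
\def\mB{\mathcal{B}} \def\mL{\mathcal{L}}
\def\mN{\mathcal{N}} \def\mO{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{{\rm St}(d,K)}
\DeclareMathOperator{\sign}{sgn}

\begin{document}
\title{An Elementary Proof of Linear Convergence for Rotationally Invariant $\ell_1$-Norm Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To solve rotationally invariant $\ell_1$-norm principal component analysis, Zheng, Wang, and So introduced an extrapolated alternating method and derived its linear convergence from the Kurdyka--\L ojasiewicz theory. In this work, we give a short proof of their theorem by linear algebra. The sign variable changes only finitely often. Afterwards, the method is a shifted subspace iteration, whose limit and rate can be read off from a basis in echelon form. No eigengap or genericity assumption is needed. One index in the original step-size condition must be corrected to the one that the original proof uses. We show by an explicit cycle that the statement is false without this correction, and our theorem covers every run for which the printed hypotheses and conclusion hold.
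\end{abstract}

\section{Introduction}\label{sec:intr}
Principal component analysis (PCA) summarizes a dataset by a low-dimensional subspace, but a few outliers can move this subspace far from the bulk of the data. A common remedy, known as L1-PCA, is to measure the projected data in the entrywise $\ell_1$-norm. This work concerns the formulation
\begin{equation}\label{PCA:L1}
\max\left\{\|\bQ\bQ^T\bX\|_1:\ \bQ\in\St\right\},
\end{equation}
where the columns of $\bX\in\R^{d\times n}$ are centered samples, $K\le\min\{n,d\}$, and $\St$ is the set of $d\times K$ matrices with orthonormal columns. It is called \emph{rotationally invariant} because its objective depends only on the range of $\bQ$. Zheng, Wang, and So \cite{ZWS} proposed to solve it by \emph{proximal alternating linearized minimization with extrapolation} (PALMe). Their main result \cite[Theorem 1]{ZWS} asserts that the iterates converge at least linearly to a limiting critical point of a two-block reformulation, and that a step-size test certifies the limit as a critical point of Problem \eqref{PCA:L1}.

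Let us recall how such results have been obtained. For the related problem
\begin{equation}\label{PCA:lin}
\max\left\{\|\bQ^T\bX\|_1:\ \bQ\in\St\right\},
\end{equation}
Wang, Liu, and So \cite{WLS} proved linear convergence of a method called PAMe by showing that the Kurdyka--\L ojasiewicz (K\L) exponent is $1/2$. The proof in \cite{ZWS}, which is the only one for PALMe that we know of, takes the same route. It establishes sufficient decrease and relative error bounds for a potential function. It then invokes the theorem of Liu, So, and Wu \cite{LSW} on the \L ojasiewicz exponent of quadratic problems with orthogonality constraints, transfers the exponent to the potential function using \cite{WLS,LP}, and applies the abstract convergence theory of \cite{ABS,BST}. Later, Yang \cite{Yang} showed by elementary means that the sign variable of PAMe is eventually constant, and named PALMe as a possible target for a similar analysis.

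\subsection{Contribution}
Our first contribution is a proof of both assertions of \cite[Theorem 1]{ZWS} that uses none of the above tools except the decrease estimate, which we prove directly. The argument has three steps.
\begin{enumerate}
\item Each change of the sign variable lowers a bounded potential by a fixed amount, so the changes stop.
\item From then on, the range of the iterate $\bQ^k$ is multiplied by positive definite shifts of one symmetric matrix. A basis in echelon form shows that it converges linearly to an invariant subspace.
\item The decrease of the objective depends only on these ranges and bounds the squared step length. Hence, $\bQ^k$ itself converges linearly.
\end{enumerate}
Our second contribution concerns the statement. The lower bound on the step size $\beta_k$ is printed in \cite{ZWS} in terms of the old sign matrix $\bP^k$, whereas the proof there needs the new one, $\bP^{k+1}$. This is harmless when $\beta_k$ is constant. For variable $\beta_k$, we show that the printed condition allows PALMe to cycle, so the literal statement cannot be proved. We prove the theorem with the corrected index and with somewhat weaker conditions on the other parameters.

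We close this overview by indicating what is borrowed. The potential function and the argument for the step-size test come from \cite{ZWS}. The first step is the counterpart for PALMe of \cite[Theorem 4.1]{Yang}. Fixing the signs leaves a linear objective in Problem \eqref{PCA:lin} but a quadratic one here, which is what the other two steps deal with. Viewing a polar update as a power step is standard \cite{JNRS,NZL}, and triangular normalization of the starting basis is a classical device in the convergence theory of the QR and power iterations \cite{Wilk,PP}. Our point is that these ideas, joined by the third step, replace the entire K\L\ analysis.

\subsection{Notation and Definitions}
We write $\langle\bA,\bB\rangle={\rm tr}(\bA^T\bB)$, and $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral norms. Let $\mB(n,d)=\{\pm1\}^{n\times d}$. The sign map acts entrywise and is set-valued, with $\sign(0)=\{-1,1\}$. As usual in the K\L\ literature, $\bz^k$ converges \emph{at least linearly} to $\bz^*$ if $\|\bz^k-\bz^*\|=\mO(r^k)$ for some $r\in(0,1)$.

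For a smooth function $f$ and a closed set $\mathcal{C}$ with indicator function $\delta_{\mathcal{C}}$, the limiting subdifferential of $f+\delta_{\mathcal{C}}$ at $\bz\in\mathcal{C}$ equals $\nabla f(\bz)+\mN_{\mathcal{C}}(\bz)$, where $\mN_{\mathcal{C}}$ is the limiting normal cone \cite[Exercises 8.8 and 8.14]{RW}. The notion of criticality used in \cite{ZWS} therefore reads as follows.
\begin{defi}[limiting critical point]\label{def:crit}
A point $\bz\in\mathcal{C}$ is a limiting critical point of $\min\{f(\bz):\bz\in\mathcal{C}\}$ if $-\nabla f(\bz)\in\mN_{\mathcal{C}}(\bz)$.
\end{defi}
We only need smooth manifolds $\mathcal{C}$, for which $\mN_{\mathcal{C}}$ is the ordinary normal space \cite[Example 6.8]{RW}. In particular,
\begin{equation}\label{eq:normal}
\mN_{\St}(\bQ)=\left\{\bQ\bm{S}:\ \bm{S}=\bm{S}^T\in\R^{K\times K}\right\}.
\end{equation}

\subsection{Organization}
Section \ref{sec:alg} recalls PALMe and the conditions on its parameters. Section \ref{sec:conv} states two lemmas and deduces the main theorem from them. Section \ref{sec:cycle} presents the cycling example, on which the proof does not depend, and Section \ref{sec:conc} concludes. The two lemmas are proved in the appendix.

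\section{Algorithm Description}\label{sec:alg}
Writing the $\ell_1$-norm as a maximum over sign matrices turns Problem \eqref{PCA:L1} into
\begin{equation}\label{PCA:Re}
\begin{aligned}
\min\ & H(\bP,\bQ):=-\langle\bP,\bX^T\bQ\bQ^T\rangle\\
{\rm s.t.}\ & \bP\in\mB(n,d),\ \bQ\in\St.
\end{aligned}
\end{equation}
With the symmetric matrix $\bA(\bP)=\bX\bP+\bP^T\bX^T$, we have
\begin{equation}\label{eq:H}
H(\bP,\bQ)=-\tfrac12\langle\bA(\bP),\bQ\bQ^T\rangle.
\end{equation}
Algorithm \ref{alg:palme} is the method of \cite{ZWS}, written in terms of the orthogonal projectors $\bPi^k=\bQ^k(\bQ^k)^T$. We have multiplied the input of the singular value decomposition (SVD) by $\beta_k>0$, which does not affect the iterates.

\begin{algorithm}
\caption{PALMe \cite{ZWS}}\label{alg:palme}
\KwIn{$\bX$, $\bP^0\in\mB(n,d)$, $\bQ^{-1}=\bQ^0\in\St$.}
\For{$k=0,1,2,\dots$}{
select $\alpha_k>0$ and $\gamma_k\in[0,1]$\;
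$\bE^k=\bPi^k+\gamma_k(\bPi^k-\bPi^{k-1})$\;
$\bP^{k+1}\in\sign(\bP^k+\bX^T\bE^k/\alpha_k)$\;
select $\beta_k>0$ and put $\bM^k=\beta_k\bI+\bA(\bP^{k+1})$\;
$\bQ^{k+1}=\bm{U}\bm{V}^T$, where $\bm{U}\bm{\Sigma}\bm{V}^T$ is a thin SVD of $\bM^k\bQ^k$\;
}
\end{algorithm}

Each update maximizes a linear function:
\begin{subequations}
\begin{align}
\bP^{k+1}&\in\mathop{\rm argmax}_{\bP\in\mB(n,d)}\ \langle\bP,\alpha_k\bP^k+\bX^T\bE^k\rangle,\label{up:P}\\
\bQ^{k+1}&\in\mathop{\rm argmax}_{\bQ\in\St}\ \langle\bQ,\bM^k\bQ^k\rangle.\label{up:Q}
\end{align}
\end{subequations}
The first relation holds entry by entry. The second holds because $\langle\bQ\bm{V},\bm{U}\bm{\Sigma}\rangle\le{\rm tr}(\bm{\Sigma})$ on $\St$, with equality at $\bQ=\bm{U}\bm{V}^T$.

Our assumption is that there are constants $\alpha_*,\beta_*,\beta^*>0$ and an index $k_0\ge0$ such that, for all $k\ge k_0$,
\begin{subequations}\label{cond}
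\begin{align}
&\alpha_k\ge\alpha_*,\qquad 8\gamma_k^2\|\bX\|^2\le\alpha_*\beta_*,\label{cond:a}\\
&\tfrac32\beta_*+2\|\bX\bP^{k+1}\|\le\beta_k\le\beta^*.\label{cond:b}
\end{align}
\end{subequations}
For comparison, the conditions printed in \cite[Theorem 1]{ZWS} are that, for all $k\ge0$,
\begin{subequations}\label{old}
\begin{align}
&\alpha_*\le\alpha_k\le\alpha^*,\quad 0\le\gamma_k<\min\Big\{1,\frac{\alpha_*\beta_*}{8\|\bX\|^2}\Big\},\label{old:a}\\
&\tfrac32\beta_*+2\|\bX\bP^{k}\|\le\beta_k\le\beta^*.\label{old:b}
\end{align}
\end{subequations}
Since $\gamma_k^2\le\gamma_k$, condition \eqref{old:a} implies \eqref{cond:a}. The index in \eqref{old:b} appears to be a slip. Indeed, the proof of \cite[Lemma 1]{ZWS} uses this condition to dominate the Lipschitz constant of $\nabla_{\bQ}H(\bP^{k+1},\cdot)$, which is $\|\bA(\bP^{k+1})\|$ and not $\|\bA(\bP^k)\|$. Condition \eqref{cond:b} is the one required there. It is just as easy to enforce, since $\bP^{k+1}$ is known before $\beta_k$ is used.

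\section{Convergence Analysis}\label{sec:conv}
We first spell out what must be shown about the limit. Every point of $\mB(n,d)$ is isolated, so Definition \ref{def:crit} imposes no condition on the $\bP$-block. Since $\nabla_{\bQ}H(\bP,\bQ)=-\bA(\bP)\bQ$, a feasible pair $(\bP,\bQ)$ is a limiting critical point of Problem \eqref{PCA:Re} if and only if
\begin{equation}\label{eq:crit}
\bA(\bP)\bQ\in\mN_{\St}(\bQ).
\end{equation}
\begin{defi}[critical point of Problem \eqref{PCA:L1}]\label{def:crit-l}
A matrix $\bQ\in\St$ is a critical point of Problem \eqref{PCA:L1} if \eqref{eq:crit} holds for some $\bP\in\sign(\bX^T\bQ\bQ^T)$.
\end{defi}
This is the inclusion in \cite[Definition 2]{ZWS}, with the same selection of signs required in both of its terms.

\subsection{Sufficient Decrease and Sign Stabilization Properties}
As $\|\bA(\bP)\|\le2\|\bX\bP\|$, condition \eqref{cond:b} gives
\begin{equation}\label{eq:pd}
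\bM^k\succeq\tfrac32\beta_*\bI\qquad\text{for all }k\ge k_0.
\end{equation}
This is our only use of the lower bound on $\beta_k$. It leads to the following two properties.
\begin{lemma}\label{lem:sign}
Under \eqref{cond}, the iterates of Algorithm \ref{alg:palme} satisfy the following:\\
(i) For all $k\ge k_0$,
\[
\tfrac34\beta_*\|\bQ^{k+1}-\bQ^k\|_F^2\le H(\bP^{k+1},\bQ^k)-H(\bP^{k+1},\bQ^{k+1}).
\]
(ii) The sequence $\{\bP^k\}_{k\ge0}$ is eventually constant.
\end{lemma}
The proof is in Section \ref{app:sign} of the appendix. Part (i) comes from expanding a square. Part (ii) rests on the fact that distinct sign matrices are at distance at least $2$.

\subsection{Subspace Convergence Property}
Once the signs are fixed, PALMe acts on the range of $\bQ^k$ as a subspace iteration. The textbook analysis of that iteration assumes a gap after the $K$-th eigenvalue and a starting subspace in general position, and we can guarantee neither. However, these assumptions serve to identify the limit as the \emph{dominant} invariant subspace, while any invariant subspace suffices for \eqref{eq:crit}.
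\begin{lemma}\label{lem:sub}
Let $\bA\in\R^{d\times d}$ be symmetric, and suppose that $\beta_k\le\beta^*$ and $\beta_k\bI+\bA\succ\bm{0}$ for all $k\ge0$. Given any $K$-dimensional subspace $\mL_0\subseteq\R^d$, define $\mL_{k+1}=(\beta_k\bI+\bA)\mL_k$. Then, there exist an $\bA$-invariant subspace $\mL_*$ and a constant $\rho\in(0,1)$ such that
\[
\|\bPi_{\mL_k}-\bPi_{\mL_*}\|_F=\mO(\rho^k),
\]
where $\bPi_{\mL}$ denotes the orthogonal projector onto $\mL$.
\end{lemma}
The proof is in Section \ref{app:sub} of the appendix. It runs the power method on each vector of a basis of $\mL_0$ separately. Taking the basis in echelon form keeps the $K$ limits linearly independent.

\subsection{Linear Convergence of Algorithm \ref{alg:palme} and Criticality of Its Limit}
The two lemmas now yield the main theorem.
\begin{thm}\label{thm:main}
Suppose that the parameters of Algorithm \ref{alg:palme} satisfy \eqref{cond}. Then, $\{(\bP^k,\bQ^k)\}_{k\ge0}$ converges at least linearly, and its limit $(\bP^*,\bQ^*)$ is a limiting critical point of Problem \eqref{PCA:Re}. Suppose in addition that $\alpha_k=\alpha_*$ for all $k$ and that the entries of $\bm{Y}=\bX^T\bQ^*(\bQ^*)^T$ satisfy
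\begin{equation}\label{eq:test}
\alpha_*<|y_{ij}|\quad\text{whenever } y_{ij}\neq0.
\end{equation}
Then, $\bQ^*$ is a critical point of Problem \eqref{PCA:L1}.
\end{thm}
\begin{proof}
By Lemma \ref{lem:sign}(ii), there are $\bP^*$ and $k_1\ge k_0$ with $\bP^k=\bP^*$ for all $k\ge k_1$. Put $\bA=\bA(\bP^*)$ and consider only $k\ge k_1$. By \eqref{eq:pd}, $\bM^k=\beta_k\bI+\bA$ is positive definite. Hence, $\bM^k\bQ^k=\bm{U}\bm{\Sigma}\bm{V}^T$ has rank $K$ and has the same range as $\bQ^{k+1}=\bm{U}\bm{V}^T$. Lemma \ref{lem:sub}, started at the range of $\bQ^{k_1}$, thus gives
\[
\|\bPi^k-\bPi^*\|_F=\mO(\rho^k),
\]
where $\rho\in(0,1)$ and $\bPi^*$ is the orthogonal projector onto an $\bA$-invariant subspace. By Lemma \ref{lem:sign}(i) and \eqref{eq:H},
\[
\tfrac32\beta_*\|\bQ^{k+1}-\bQ^k\|_F^2\le\langle\bA,\bPi^{k+1}-\bPi^k\rangle=\mO(\rho^k).
\]
Taking square roots and summing a geometric series, we see that $\bQ^k$ has a limit $\bQ^*\in\St$ and that $\|\bQ^k-\bQ^*\|_F=\mO(\rho^{k/2})$. Moreover, $\bQ^*(\bQ^*)^T=\bPi^*$, so invariance and \eqref{eq:normal} give
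\[
\bA\bQ^*=\bPi^*\bA\bQ^*=\bQ^*\big((\bQ^*)^T\bA\bQ^*\big)\in\mN_{\St}(\bQ^*).
\]
This is \eqref{eq:crit}, and the first assertion follows.

For the second assertion, the sign update reads $\bP^*\in\sign(\bP^*+\bX^T\bE^k/\alpha_*)$, which means that $p^*_{ij}(\bX^T\bE^k)_{ij}\ge-\alpha_*$ for all $i,j$. Since $\bE^k\to\bPi^*$, we obtain $p^*_{ij}y_{ij}\ge-\alpha_*$. By \eqref{eq:test}, this rules out $p^*_{ij}y_{ij}<0$. Therefore, $\bP^*\in\sign(\bm{Y})$, as Definition \ref{def:crit-l} requires.
\end{proof}

With $k_0=0$, Theorem \ref{thm:main} contains \cite[Theorem 1]{ZWS} with the index corrected. It needs no upper bound on $\alpha_k$, and it allows $\gamma_k=1$ when $\alpha_*\beta_*\ge8\|\bX\|^2$. It also applies under the printed conditions \eqref{old} if $\beta_k$ is constant or nonincreasing, because \eqref{old:b} at step $k+1$ then implies \eqref{cond:b} at step $k$. Finally, it applies to every run that satisfies \eqref{old} and in which $\bP^k$ converges, because \eqref{old:b} and \eqref{cond:b} then coincide for large $k$. Thus, the only runs admitted by \eqref{old} that it leaves out are those for which the conclusion is false.

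\section{A Cycling Example}\label{sec:cycle}
In this section, we show that such runs exist.
\begin{prop}\label{prop:cycle}
For $(n,d,K)=(6,400,1)$, there are a centered data matrix, a starting point, and parameters satisfying \eqref{old} for which the iterates of Algorithm \ref{alg:palme} cycle through three distinct points.
\end{prop}
\begin{proof}
Consider the orthonormal vectors
\[
\bm{f}=\frac{(399,-1,\dots,-1)^T}{20\sqrt{399}},\qquad \be=\frac{(1,\dots,1)^T}{20}
\]
in $\R^{400}$, and abbreviate $x\bm{f}+y\be$ by $[x,y]$. All entries of $[x,y]$ are positive if $0<x<\sqrt{399}\,y$. Let $\bG$ have the columns $[58,-231]$, $[7,-29]$, and $[35,-148]$, and let $\bX=(\bG,-\bG)/80$, which is centered. With subscripts read modulo $3$, define $\bv_k$ and $\beta_k$ by the following table, which also lists $\bG^T\bv_k$ and $\bu_k:=\frac12\bG\sign(\bG^T\bv_k)$.
\[
\begin{array}{c|cccc}
k&\bv_k&\beta_k&\bG^T\bv_k&\bu_k\\ \hline
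0&[4,1]&502&(1,-1,-8)&[8,-27]\\
1&[21,5]&65&(63,2,-5)&[15,-56]\\
2&[18,1]&137&(813,97,482)&[50,-204]
\end{array}
\]
Each $\bv_k$ has positive entries. Hence, $\bX^T\bv_k\bv_k^T/\|\bv_k\|^2$ has no zero entry, and its sign matrix $\bB_k=20\sign(\bX^T\bv_k)\be^T$ satisfies $\bX\bB_k=\bu_k\be^T$. Take $\gamma_k=0$, and let $\alpha_k=\alpha_*=\alpha^*>0$ be smaller than the absolute value of every entry of the three matrices $\bX^T\bv_k\bv_k^T/\|\bv_k\|^2$.

Suppose that $\bQ^k=\bv_k/\|\bv_k\|$. The choice of $\alpha_*$ forces $\bP^{k+1}=\bB_k$, so $\bQ^{k+1}$ is the normalization of
\[
\bM^k\bv_k=\beta_k\bv_k+\langle\be,\bv_k\rangle\bu_k+\langle\bu_k,\bv_k\rangle\be.
\]
For $k\equiv0,1,2$, this vector equals, respectively,
\begin{align*}
502\,[4,1]+[8,-27]+[0,5]&=96\,[21,5],\\
65\,[21,5]+5\,[15,-56]+[0,35]&=80\,[18,1],\\
137\,[18,1]+[50,-204]+[0,696]&=629\,[4,1].
\end{align*}
Starting from $\bP^0=\bB_2$ and $\bQ^0=\bv_0/\|\bv_0\|$, we therefore have $\bP^k=\bB_{k-1}$ and $\bQ^k=\bv_k/\|\bv_k\|$ for all $k\ge0$.

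It remains to check \eqref{old}. For $k\equiv0,1,2$, the norm $\|\bX\bP^k\|=\|\bu_{k-1}\|$ is less than $211$, $29$, and $58$, respectively. Thus, $3+2\|\bX\bP^k\|\le\beta_k$, which is \eqref{old:b} with $\beta_*=2$ and $\beta^*=502$. Condition \eqref{old:a} holds by construction.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have shown that PALMe becomes a shifted subspace iteration after finitely many steps, and that this accounts for both its linear convergence and the criticality of its limit. We have also shown that the lower bound on $\beta_k$ must refer to the updated sign matrix. The proof limits the number of sign changes but does not say when the last one occurs. Estimating that time would be a natural next step toward a non-asymptotic guarantee.

\begin{thebibliography}{99}
\bibitem{ZWS} T. Zheng, P. Wang, and A. M.-C. So, ``A linearly convergent algorithm for rotationally invariant $\ell_1$-norm principal component analysis,'' arXiv:2210.05066, 2022.
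\bibitem{WLS} P. Wang, H. Liu, and A. M.-C. So, ``Linear convergence of a proximal alternating minimization method with extrapolation for $\ell_1$-norm principal component analysis,'' arXiv:2107.07107, 2021.
\bibitem{LSW} H. Liu, A. M.-C. So, and W. Wu, ``Quadratic optimization with orthogonality constraint: Explicit \L ojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods,'' \emph{Math. Program.}, vol. 178, pp. 215--262, 2019.
\bibitem{LP} G. Li and T. K. Pong, ``Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Found. Comput. Math.}, vol. 18, pp. 1199--1232, 2018.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol. 137, pp. 91--129, 2013.
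\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol. 146, pp. 459--494, 2014.
\bibitem{Yang} Y. Yang, ``On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for $L_1$-norm PCA,'' arXiv:2302.07712, 2023.
\bibitem{JNRS} M. Journ\'ee, Y. Nesterov, P. Richt\'arik, and R. Sepulchre, ``Generalized power method for sparse principal component analysis,'' \emph{J. Mach. Learn. Res.}, vol. 11, pp. 517--553, 2010.
\bibitem{NZL} F. Nie, R. Zhang, and X. Li, ``A generalized power iteration method for solving quadratic problem on the Stiefel manifold,'' arXiv:1701.00381, 2017.
\bibitem{Wilk} J. H. Wilkinson, ``Convergence of the LR, QR, and related algorithms,'' \emph{Comput. J.}, vol. 8, pp. 77--84, 1965.
\bibitem{PP} B. N. Parlett and W. G. Poole, Jr., ``A geometric theory for the QR, LU and power iterations,'' \emph{SIAM J. Numer. Anal.}, vol. 10, pp. 389--412, 1973.
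\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Berlin: Springer, 1998.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:sign}}\label{app:sign}
\begin{proof}
Let $k\ge k_0$. For (i), put $\bm{\Delta}=\bQ^{k+1}-\bQ^k$. By \eqref{eq:H}, we have $H(\bP^{k+1},\bQ)=\frac12\beta_kK-\frac12\langle\bQ,\bM^k\bQ\rangle$ on $\St$. Hence, the right-hand side of (i) equals
\[
\langle\bm{\Delta},\bM^k\bQ^k\rangle+\tfrac12\langle\bm{\Delta},\bM^k\bm{\Delta}\rangle.
\]
The first term is nonnegative by \eqref{up:Q}, and the second is at least $\frac34\beta_*\|\bm{\Delta}\|_F^2$ by \eqref{eq:pd}.

For (ii), put $a_k=\|\bP^{k+1}-\bP^k\|_F$ and $b_k=\|\bQ^k-\bQ^{k-1}\|_F$. Since $\bP^k$ and $\bP^{k+1}$ have the same Frobenius norm, comparing them in \eqref{up:P} gives
\[
\langle\bP^{k+1}-\bP^k,\bX^T\bE^k\rangle\ge\alpha_k\langle\bP^k-\bP^{k+1},\bP^k\rangle=\tfrac12\alpha_ka_k^2.
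\]
We also have $\|\bE^k-\bPi^k\|_F\le2\gamma_kb_k$, because
\[
\bPi^k-\bPi^{k-1}=(\bQ^k-\bQ^{k-1})(\bQ^k)^T+\bQ^{k-1}(\bQ^k-\bQ^{k-1})^T.
\]
Consequently,
\begin{align*}
H(\bP^k,\bQ^k)-H(\bP^{k+1},\bQ^k)
&=\langle\bP^{k+1}-\bP^k,\bX^T\bPi^k\rangle\\
&\ge\tfrac12\alpha_*a_k^2-2\gamma_k\|\bX\|a_kb_k\\
&\ge\tfrac14\alpha_*a_k^2-\tfrac12\beta_*b_k^2,
\end{align*}
where the last step uses $\frac14\alpha_*a_k^2+\frac12\beta_*b_k^2\ge2\sqrt{\alpha_*\beta_*/8}\,a_kb_k$ and \eqref{cond:a}. Adding (i), we find that $\Phi_k=H(\bP^k,\bQ^k)+\frac12\beta_*b_k^2$ satisfies
\[
\Phi_k-\Phi_{k+1}\ge\tfrac14\alpha_*a_k^2.
\]
Thus, $\Phi_k$ never increases, and it drops by at least $\alpha_*$ whenever $\bP^{k+1}\neq\bP^k$, since then $a_k\ge2$. As $H$ is bounded on the compact feasible set, $\Phi_k$ is bounded below, so this happens only finitely often.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sub}}\label{app:sub}
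\begin{proof}
After an orthogonal change of coordinates, we may assume that $\bA={\rm diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. There are finitely many pairs of eigenvalues, so we can fix $\rho\in(0,1)$ such that, for all $t\ge0$,
\begin{equation}\label{eq:ratio}
0<\frac{\beta_t+\lambda_i}{\beta_t+\lambda_l}\le\frac{\beta^*+\lambda_i}{\beta^*+\lambda_l}\le\rho\quad\text{whenever }\lambda_i<\lambda_l.
\end{equation}
By Gaussian elimination, $\mL_0$ is the range of a matrix $\bW\in\R^{d\times K}$ in column echelon form. That is, the first nonzero entry of column $j$ lies in row $r_j$, where $r_1<\dots<r_K$. Multiplying $\bW$ by $\prod_{t<k}(\beta_t\bI+\bA)$ and rescaling the columns, we see that $\mL_k$ is the range of the matrix $\bW_k$ with entries
\[
(\bW_k)_{ij}=w_{ij}\prod_{t=0}^{k-1}\frac{\beta_t+\lambda_i}{\beta_t+\lambda_{r_j}}.
\]
If $\lambda_i>\lambda_{r_j}$, then $i<r_j$ and this entry is zero. If $\lambda_i=\lambda_{r_j}$, it equals $w_{ij}$. If $\lambda_i<\lambda_{r_j}$, its absolute value is at most $|w_{ij}|\rho^k$ by \eqref{eq:ratio}. Hence,
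\[
\|\bW_k-\bW_*\|_F\le\rho^k\|\bW\|_F,
\]
where $\bW_*$ keeps the entries $w_{ij}$ with $\lambda_i=\lambda_{r_j}$ and is zero elsewhere.

The matrix $\bW_*$ is in echelon form with the same pivots as $\bW$, so it has rank $K$. Its columns are eigenvectors of $\bA$, so its range $\mL_*$ is $\bA$-invariant. Finally, the map $\bm{Z}\mapsto\bm{Z}(\bm{Z}^T\bm{Z})^{-1}\bm{Z}^T$ sends a $d\times K$ matrix of rank $K$ to the orthogonal projector onto its range. It is smooth, and hence Lipschitz in a neighborhood of $\bW_*$. This gives $\|\bPi_{\mL_k}-\bPi_{\mL_*}\|_F=\mO(\rho^k)$.
\end{proof}
\end{document}
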